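# The Cost of Higher Order Lower Bounds on the Boltzmann Machine Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Leisink and Kappen gave lower bounds of every odd order $n$ on the partition function of a Boltzmann machine with $N$ neurons, and estimated their cost at roughly $N^{\sqrt{2n}}$. We show that under the Exponential Time Hypothesis (ETH) these bounds cannot be evaluated exactly in time $f(n)N^{o(n/\log n)}$. A small loss, however, removes the order from the exponent of $N$. For polynomially bounded weights and thresholds, and any factorized reference distribution with bounded fields, we compute a guaranteed lower bound that is at least $1-\varepsilon$ times theirs in deterministic time $2^{O(n)}\mathrm{poly}(N,1/\varepsilon)$. Under Gap-ETH the factor $2^{O(n)}$ is optimal. The main step is a deterministic approximation scheme for moments of quadratic polynomials. For even moments it reduces the known dependence on $n$ from doubly to singly exponential, and the dependence on $1/\varepsilon$ to polynomial.

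## 1 INTRODUCTION

Corrections to the mean field bound are built from moments of the energy under a factorized distribution, so the order one can reach depends on the cost of these moments. In (Leisink and Kappen, 2002) the $n$-th moment is written as a sum over graphs with $n$ links, each evaluated by a junction tree. Since $n$ links can form a clique on only about $\sqrt{2n}$ nodes, the cost is estimated there as $N^{\sqrt{2n}}$. The same moments appear in the later bounds of (Bamler et al., 2019). In this article we ask how cheaply a bound of this quality can be obtained by any method.

For networks of bounded degree, expansion coefficients of order $n$ can be computed in time $2^{O(n)}\mathrm{poly}(N)$ (Patel and Regts, 2017). For dense networks the closest result is in (De et al., 2013), extended to higher degree in (De and Servedio, 2014). It approximates the $n$-th absolute moment of a quadratic polynomial in uniform spins, deterministically and with relative error $\varepsilon$, in time $f(n,\varepsilon)\mathrm{poly}(N)$. There $f$ is doubly exponential in $n$ and exponential in a power of $1/\varepsilon$. Sampling is much faster, since $2^{O(n)}/\varepsilon^2$ samples suffice when the fields are bounded, but it gives a confidence statement and no guaranteed bound. We match the sampling rate deterministically. For uniform spins we improve it to $2^{O(n)}/\varepsilon$.

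Section 2 recalls the optimized bounds. In section 3 we show that the estimate $N^{\sqrt{2n}}$ fails for exact evaluation, assuming ETH. Section 4 contains the main result, the approximation scheme for moments. It rests on a proof that the expansion of a moment around its Gaussian value is sparse. In section 5 we turn approximate moments into a guaranteed bound, which makes order $O(\log N)$ available in polynomial time under the conditions in the abstract. We also show there how little the running time can be improved. Section 6 discusses the scope of the method.

## 2 THE OPTIMIZED BOUNDS

Let $H(s)=\frac12\sum_{ij}w_{ij}s_is_j+\sum_i\theta_is_i$ on $\{-1,1\}^N$, where $w$ is symmetric with zero diagonal, and let $Z=\sum_se^{H(s)}$. The *reference* is the factorized distribution with energy $\tilde H=\sum_ih_is_i+\text{const}$. It has means $m_i=\tanh h_i$ and normalization $\tilde Z$. We write $\langle\cdot\rangle$ for its averages and $\|Q\|_n=\langle|Q|^n\rangle^{1/n}$. The constant is chosen such that $\Delta H=H-\tilde H$ has mean zero. Thus $Z=\tilde Z\langle e^{\Delta H}\rangle$.

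The polynomials of (Leisink and Kappen, 2002) can be written with the operator $I_\mu g(x)=\int_\mu^x(x-y)g(y)\,dy$, which preserves non-negativity. For $n=2k+1$, numbering the variational parameters from the last integration inwards, they are

$$B=\sum_{j=0}^ke^{\mu_j}(Y_j+X_j),\qquad Y_j=I_{\mu_0}\cdots I_{\mu_{j-1}}[1],\qquad X_j=I_{\mu_0}\cdots I_{\mu_{j-1}}[x-\mu_j].\tag{1}$$

It is shown there that $B(x)\le e^x$, and that $\langle B(\Delta H)\rangle$ is maximized by solving

$$\langle X_j(\Delta H)\rangle=0\tag{2}$$

for $\mu_0,\mu_1,\dots$ in turn. With these parameters, the bound of order $n$ is

$$Z_n=\tilde Z\langle B(\Delta H)\rangle\le Z.$$

Setting all $\mu_j=0$ gives the Taylor polynomial. This choice solves equation 2 whenever $\Delta H$ has a symmetric distribution.

We call the reference *$b$-flat*, for $b\ge2$, if $e^{|h_i|}\le b$ for all $i$. The standardized spins $\xi_i=(s_i-m_i)/\sqrt{1-m_i^2}$ then have mean zero, variance one and $|\xi_i|\le b$. Hypercontractivity (O'Donnell, 2014, section 10.3) gives, for every polynomial $P$ of degree $d$ in the spins,

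$$\|P\|_2\le(eb)^d\|P\|_1.\tag{3}$$

Inputs, including the $m_i$, are rational with total length $L\ge N$. Irrational quantities are rounded to $\mathrm{poly}(L,n,\log(1/\varepsilon))$ bits. This is harmless, since a non-zero rational quadratic polynomial has $\|Q\|_2\ge2^{-\mathrm{poly}(L)}$. Constants in $O(\cdot)$ are absolute.

## 3 THE COST OF EXACT EVALUATION

The cost of a junction tree is set by the largest clique *after triangulation*, that is, by the treewidth. For expanders of bounded degree the treewidth is proportional to the number of links (Grohe and Marx, 2009). This does not affect the low orders tabulated by Leisink and Kappen, but it invalidates their general estimate. Under ETH, which states that 3-SAT has no subexponential algorithm, no other method can restore it.

**Theorem 1.** *Assume ETH. For no function $f$ is there an algorithm that computes $Z_n$ for odd $n$, or $\langle\Delta H^n\rangle$ for even $n$, in time $f(n)N^{o(n/\log n)}$. This holds for bipartite machines with weights in $\{0,1,2\}$ and $\theta=h=0$.*

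*Proof.* In partitioned subgraph isomorphism we are given a pattern graph $G$ with $k$ edges and no isolated nodes, and a host graph whose nodes are divided into classes, one for each node of $G$. A solution picks one host node from each class, such that neighbours in $G$ receive neighbours in the host. Under ETH, the existence of a solution cannot be decided in time $f(k)M^{o(k/\log k)}$, where $M$ is the size of the host (Marx, 2010). By subdividing the pattern edges and the corresponding host edges, we may assume that $G$ is bipartite.

We isolate one graph from the expansion, in the spirit of (Curticapean et al., 2017). Double every edge of $G$. Give each host node $v$ its own $p$ spins, with sum $S_v$. For each of the $2k$ pattern edges $d$, let $H_d=\sum S_vS_{v'}$, summed over the host edges between the two classes that $d$ joins. For $x\in\{0,1\}^{2k}$ put $H=\sum_dx_dH_d$.

This machine is bipartite, so $H$ has a symmetric distribution and

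$$2^{-N}Z_{2k+1}=\sum_{j\le2k}\langle H^j\rangle/j!.$$

The right hand side is a polynomial of degree at most $2k$ in $x$. Its alternating sum over $\{0,1\}^{2k}$ is therefore the coefficient of $\prod_dx_d$, which is $\langle\prod_dH_d\rangle$. The alternating sum of $\langle H^{2k}\rangle/(2k)!$ gives the same number.

Expand $\langle\prod_dH_d\rangle$ by choosing a host edge for every $d$. Each choice contributes $\prod_v\langle S_v^{l_v}\rangle$, where $l_v$ counts the chosen edges at $v$. For $l\ge1$, the average $\langle S_v^l\rangle$ is a polynomial in $p$ of degree at most $l/2$ without constant term. Its linear coefficient is the $l$-th cumulant $\kappa_l$ of one spin. For even $l$ this is a tangent number up to sign, and so is non-zero.

Every choice uses at least one node of each class, and the choices using exactly one are the solutions. Hence the coefficient of $p^{|V(G)|}$ is

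$$(\text{number of solutions})\cdot\prod_{u\in V(G)}\kappa_{2\deg u}.$$

We find it by interpolation from $p=1,\dots,2k+1$. Altogether we evaluate $4^k(2k+1)$ machines, each with at most $(2k+1)M$ neurons. ∎

## 4 A SPARSE EXPANSION AROUND THE GAUSSIAN

**Theorem 2.** *There is a deterministic algorithm which, given a quadratic polynomial $Q$ in the spins, a $b$-flat reference, $n\ge2$ and $0<\varepsilon<1$, computes numbers $M_j$ with*

$$|M_j-\langle Q^j\rangle|\le\varepsilon\|Q\|_n^j\qquad(0\le j\le n)$$

*in time $b^{O(n)}\varepsilon^{-2}\,\mathrm{poly}(L,\log(1/\varepsilon))$. For the uniform reference the time is $2^{O(n)}\varepsilon^{-1}\,\mathrm{poly}(L,\log(1/\varepsilon))$.*

For even $n$, this gives $\langle Q^n\rangle$ with relative error $\varepsilon$.

If the $\xi_i$ were Gaussian, the moments would follow from traces of matrix powers. We therefore expand in the set of neurons at which the difference between a spin and a Gaussian matters. Expansions around a Gaussian are familiar in approximate inference (Opper et al., 2013). What we need to prove is that few sets contribute, however large $N$ is.

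Write $Q(x)=c+a\cdot x+\frac12x^TAx$ in the variables $x=\xi$, where $A$ is symmetric with zero diagonal. Call $Q$ *regular* if

$$|c|\le n,\qquad|a|^2\le n,\qquad\|A\|_F^2\le n,\qquad\|A\|_{\rm op}\le\tfrac12.$$

As in (De et al., 2013), we begin by clamping some influential neurons. The appendix shows that $2n$ of them are enough.

**Lemma 1.** *For $Q\ne0$, one can find in polynomial time a number $0<\kappa\le b^{O(1)}\|Q\|_n$ and a set $T$ of at most $2n$ neurons, such that $nQ/\kappa$ is a regular polynomial in the other variables for every state of $T$.*

Now let $Q$ be regular, and discard the variables on which it does not depend. For a vector $t\ge0$, let $E_t$ denote the average over independent centred Gaussians $x_i$ with variances $1+t_i$. The next lemma says that most small sets of coordinates can be given very large variances while $Q$ stays of order $n$.

**Lemma 2.** *For each set $S$ with $|S|\le n$ there is a vector $t=t(S)$, positive on $S$ and zero elsewhere, such that*

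$$E_t\,e^{|Q-c|/2}\le2e^{4n}\qquad\text{and}\qquad\sum_{|S|\le n}\ \prod_{i\in S}\frac1{t_i(S)}\le e^{18n}.$$

*Proof.* We raise the variances one at a time while slowly lowering an inverse temperature. This resembles the moving barrier of (Batson et al., 2012). Put

$$\psi_t(\beta)=\log E_te^{\beta(Q-c)},\qquad\Psi_t(\beta)=\psi_t(\beta)+\psi_t(-\beta).$$

Since $E_t(Q-c)=0$, both functions are convex and non-negative, and $\Psi_t$ increases for $\beta\ge0$. Where $\psi_t(\beta)$ is finite, let $E_{t,\beta}$ be the average under the Gaussian tilted by $e^{\beta Q}$. Define

$$r_i(t,\beta)=\beta^2(E_{t,\beta}+E_{t,-\beta})(\partial_iQ)^2.$$

We need two estimates.

*The sum of the $r_i$.* Standardize the variables and diagonalize the quadratic part. Its trace is zero, so

$$Q-c=\sum_k\left(v_kg_k+\tfrac12d_k(g_k^2-1)\right)$$

with independent standard Gaussians $g_k$. Gaussian integration gives

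$$\psi_t(\beta)=\frac12\sum_k\left(-\log(1-\beta d_k)-\beta d_k+\frac{\beta^2v_k^2}{1-\beta d_k}\right),\tag{4}$$

$$2\beta\psi_t'(\beta)=\beta^2\sum_k\left(\frac{d_k^2}{1-\beta d_k}+\frac{(2-\beta d_k)v_k^2}{(1-\beta d_k)^2}\right),$$

$$E_{t,\beta}|\nabla_gQ|^2=\sum_k\left(\frac{d_k^2}{1-\beta d_k}+\frac{v_k^2}{(1-\beta d_k)^2}\right).$$

Here $2-\beta d_k>1$. Also $|\nabla_xQ|\le|\nabla_gQ|$, because all variances are at least one. Adding the results for $\beta$ and $-\beta$, we get for $0<\beta\le1$

$$\sum_ir_i(t,\beta)\le2\Psi_t'(\beta).\tag{5}$$

Equation 4 and regularity also give $\psi_0(\pm1)\le\sum_k(d_k^2/2+v_k^2)\le3n/2$, so $\Psi_0(1)\le3n$.

*Raising one variance.* Since $Q$ is affine in $x_i$, adding $u$ to $t_i$ multiplies $E_te^{\beta Q}$ by $E_{t,\beta}\,e^{uY^2/2}$, where $Y=\beta\partial_iQ$. Under the tilted measure $Y$ is Gaussian, say with mean $y$ and variance $v$. If $u(y^2+v)\le\frac12$, the factor is

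$$(1-uv)^{-1/2}\exp\frac{uy^2}{2(1-uv)}\le e^{u(v+y^2)}\le e^{1/2}.$$

Therefore adding $1/(2r_i(t,\beta))$ to $t_i$ increases $\Psi_t(\beta)$ by at most one.

Now fix a sequence of distinct indices $i_1,\dots,i_l$ with $l\le n$. Let $\beta_k=1-k/(2n)$ and $t^0=0$. In step $k$, put $r_i^k=r_i(t^{k-1},\beta_k)>0$ and $R_k=\sum_ir_i^k$. Obtain $t^k$ from $t^{k-1}$ by setting coordinate $i_k$ to $1/(2r_{i_k}^k)$. The second estimate, followed by convexity and equation 5, gives

$$\Psi_{t^k}(\beta_k)\le\Psi_{t^{k-1}}(\beta_k)+1\le\Psi_{t^{k-1}}(\beta_{k-1})-\frac{R_k}{4n}+1.$$

In particular all these quantities are finite. Summing over $k$,

$$\Psi_{t^l}(\beta_l)+\frac1{4n}\sum_kR_k\le4n.\tag{6}$$

Since $\beta_l\ge\frac12$, the vector $t^l$ satisfies the first claim.

Equation 6 also gives $\prod_kR_k\le n^l\exp(\sum_kR_k/n)\le n^le^{16n}$. Hence

$$\prod_k\frac1{t^l_{i_k}}\le(2n)^le^{16n}\prod_k\frac{r^k_{i_k}}{R_k}.$$

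The probability vector $r^k/R_k$ depends only on $i_1,\dots,i_{k-1}$. The last product therefore sums to at most one over all sequences of length $l$. For each $S$, take $t(S)$ from the ordering of $S$ with the smallest left hand side. The sets of size $l$ then contribute at most $(2n)^le^{16n}/l!$, and the sum over $l$ is at most $e^{18n}$. ∎

Let $\varphi_k$ be the orthonormal Hermite polynomials and $\varphi_\alpha(x)=\prod_i\varphi_{\alpha_i}(x_i)$. Fix $j\le n$ and $q\in\{3,4\}$, and write

$$f=(Q/n)^j=\sum_{|\alpha|\le2n}\hat f_\alpha\varphi_\alpha,\qquad\nu_S^2=\sum_{\alpha:\ \alpha_i\ge q\text{ for all }i\in S}\hat f_\alpha^2.$$

Note that $\nu_S$ can only decrease when $S$ grows, and that it vanishes for $|S|>n$. Control of a function on enlarged domains yields summability of its coefficients, a principle used in (Cohen et al., 2011). Here it takes the following form.

**Lemma 3.** $\sum_S\nu_S^{2/q}\le2^{O(n)}$.

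*Proof.* Fix $S$ with $|S|\le n$. Let $\lambda_i=\sqrt{1+t_i(S)}$ and $F(y)=f(\lambda_1y_1,\lambda_2y_2,\dots)$. Norms in this proof are standard Gaussian $L^2$ norms. From

$$|Q|/n\le1+|Q-c|/n\le4e^{|Q-c|/(4n)}$$

we get $f^2\le16^ne^{|Q-c|/2}$. Thus $\|F\|\le2^{O(n)}$ by lemma 2.

The dilation formula for Hermite polynomials reads

$$\varphi_k(x/\lambda)=\sum_{l+2p=k}\lambda^{-l}(\lambda^{-2}-1)^p\sqrt{\binom kl}\,\frac{\sqrt{(2p)!}}{2^pp!}\,\varphi_l(x).$$

For $\lambda\ge1$, the coefficient of $\varphi_l$ is at most $2^{k/2}\lambda^{-l}$ in absolute value.

Expand in the variables of $S$ only, as $F=\sum_\alpha\varphi_\alpha(y_S)F_\alpha$ and $f=\sum_\delta\varphi_\delta(x_S)f_\delta$. The coefficients are functions of the other variables, which are not dilated. Each sum has at most $\binom{3n}n\le8^n$ terms, and $\|F_\alpha\|\le\|F\|$. It follows that

$$\|f_\delta\|\le16^n\|F\|\prod_{i\in S}\lambda_i^{-\delta_i}.$$

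Now $\nu_S^2$ is the sum of $\|f_\delta\|^2$ over those $\delta$ with all entries at least $q$. Therefore

$$\nu_S^{2/q}\le2^{O(n)}\prod_{i\in S}\lambda_i^{-2}\le2^{O(n)}\prod_{i\in S}\frac1{t_i(S)},$$

and lemma 2 bounds the sum over $S$. ∎

*Proof of theorem 2.* Apply lemma 1 and treat the at most $4^n$ states of $T$ separately. For each state, the original $Q^j$ equals $\kappa^jf$, with $f$ as above. It suffices to compute each $\langle f\rangle$ to within $\eta=\varepsilon b^{-Cn}$, for a large constant $C$.

Take $q=4$ for the uniform reference and $q=3$ otherwise. The moments of $\xi_i$ below order $q$ are Gaussian, so $\langle\varphi_k(\xi_i)\rangle=0$ for $0<k<q$. Moreover $|\varphi_k(\xi_i)|\le b^{O(k)}$. Grouping the multi-indices by their support gives

$$\langle f\rangle=\sum_Sc_S,\qquad c_S=\sum_{\operatorname{supp}\alpha=S}\hat f_\alpha\langle\varphi_\alpha(\xi)\rangle,\qquad|c_S|\le b^{O(n)}\nu_S.\tag{7}$$

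We keep the sets with $\nu_S\ge\tau$. By lemma 3 there are at most $2^{O(n)}\tau^{-2/q}$ of them, and the others contribute at most $b^{O(n)}\tau^{1-2/q}$. With $\tau=(\eta b^{-Cn})^{q/(q-2)}$ the error is at most $\eta$, and the number of kept sets is at most $b^{O(n)}\varepsilon^{-2/(q-2)}$.

Every subset of a kept set is kept. We can therefore list the kept sets by starting from the empty set and adding one neuron at a time, as in (Kushilevitz and Mansour, 1993). This takes at most $N$ tests per kept set.

It remains to compute $\nu_S$ and $c_S$ for $|S|\le n$. Let $y,y'$ be two copies of the variables in $S$, and let the others form a standard Gaussian vector $g$. Write $Q(y,g)=c(y)+a(y)\cdot g+\frac12g^TA_0g$ and $v=za(y)+z'a(y')$. As a power series in $z,z'$,

$$\log E\,e^{zQ(y,g)+z'Q(y',g)}=zc(y)+z'c(y')+\sum_{l\ge1}\frac{(z+z')^l}{2l}\operatorname{Tr}A_0^l+\frac12\sum_{l\ge0}(z+z')^lv^TA_0^lv.$$

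Exponentiate this series up to degree $n$ in each of $z,z'$. Its coefficients are polynomials of degree at most $4n$ in at most $2n$ variables, so they have $2^{O(n)}$ terms. In $2^{O(n)}\mathrm{poly}(N)$ operations on numbers of polynomial length, we obtain $Ef(y,g)$ and $Ef(y,g)f(y',g)$.

The Hermite coefficients of the first polynomial are the $\hat f_\alpha$ supported in $S$, which give $c_S$. The diagonal Hermite coefficients of the second are the $\|f_\delta\|^2$, which give $\nu_S^2$. ∎

## 5 GUARANTEED BOUNDS FROM APPROXIMATE MOMENTS

If approximate moments are inserted in equation 2, errors may be amplified from one parameter to the next. We avoid this by optimizing directly over polynomials below the exponential, as in the classical moment problem (Karlin and Studden, 1966), with a penalty for the uncertainty in the moments.

**Theorem 3.** *There is a deterministic algorithm which, given a Boltzmann machine with $|w_{ij}|,|\theta_i|\le W$, a $b$-flat reference, an odd $n$ and $0<\varepsilon<1$, computes $Z'$ with*

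$$(1-\varepsilon)Z_n\le Z'\le Z$$

*in time $b^{O(n)}\mathrm{poly}(L,W,1/\varepsilon)$.*

*Proof.* We may assume $w\ne0$, since otherwise $Z$ factorizes. Summing absolute coefficients gives a bound $\Lambda\ge1$ on $|\Delta H|$ that is polynomial in $N$, $W$ and $\log b$. Let $B$ be the optimized polynomial, $V=\langle B(\Delta H)\rangle$ and $\sigma=\|\Delta H\|_{n+1}$. We first show that the coefficients of $B$ are not large compared with $V$.

Suppose $\mu_0,\dots,\mu_{j-1}$ lie in $[-\Lambda,\Lambda]$. Then $I_{\mu_0}\cdots I_{\mu_{j-1}}$ is a positive operator on functions on this interval. Equation 2 expresses $\mu_j$ as a weighted average over the interval, so $\mu_j$ lies in it too, and $|X_j|\le2\Lambda Y_j$ there. By induction,

$$|B|\le3\Lambda Y\quad\text{on }[-\Lambda,\Lambda],\qquad\text{where }Y=\sum_je^{\mu_j}Y_j.\tag{8}$$

The function $Y$ is convex and non-negative, and $\langle Y(\Delta H)\rangle=V$ by equation 2. Since $\mu_0=0$ and $Y_0=1$, we have $1\le V\le e^\Lambda$.

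Jensen's inequality gives $Y(0)\le V$. Equation 3 and the Paley–Zygmund inequality, applied to $\Delta H^{n+1}$, show that $|\Delta H|\ge\sigma/2$ with probability at least $b^{-O(n)}$. Hence $\Delta H$ takes some value $x_0$ with $|x_0|\ge\sigma/2$ and $Y(x_0)\le b^{O(n)}V$. By convexity and equation 8, $|B|\le b^{O(n)}\Lambda V$ between $0$ and $x_0$.

A polynomial of degree $n$ bounded by one on $[0,1]$ has coefficients of size $2^{O(n)}$, as its Chebyshev expansion shows. Use theorem 2 at the even order $n+1$ to find $\bar\sigma\in[\sigma,4\sigma]$, and define $\|P\|_*=\sum_j|p_j|\bar\sigma^j$ for $P=\sum_jp_jx^j$. We conclude that

$$\|B\|_*\le b^{Cn}\Lambda V\tag{9}$$

for an absolute constant $C$.

Now compute the $M_j$ at order $n+1$ with accuracy $\eta=\varepsilon/(16b^{Cn}\Lambda)$. For $P$ of degree at most $n$, put

$$J(P)=\sum_jp_jM_j-\eta\|P\|_*.$$

This function is concave, and

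$$\langle P(\Delta H)\rangle-2\eta\|P\|_*\le J(P)\le\langle P(\Delta H)\rangle.$$

Choose a rational polynomial $R$ of degree $O(\Lambda+\log(1/\varepsilon))$ with $e^x-\varepsilon/4\le R(x)\le e^x$ on $[-\Lambda,\Lambda]$. Maximize $J$ subject to $P\le R$ on that interval and $\|P\|_*\le b^{Cn}\Lambda e^\Lambda+2$.

Every feasible $P$ satisfies $\tilde ZJ(P)\le Z$. By equation 9, the polynomial $B-\varepsilon/4$ is feasible and has $J\ge(1-\varepsilon/2)V$.

The feasible set is convex and bounded, and it contains a ball around the constant $-1$. The inner and outer radii have polynomial bit length, and membership can be tested by Sturm sequences. The ellipsoid method (Grötschel et al., 1988, section 4.3) therefore finds a nearly feasible, nearly optimal point in polynomial time. Lowering its constant term slightly gives a feasible $P$ within $\varepsilon/4$ of the optimum. We output $\tilde ZJ(P)$, rounded down with relative error at most $\varepsilon/4$. ∎

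We now show how little room these running times leave. Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with linearly many clauses. It states that, for some constant fraction, no subexponential algorithm distinguishes satisfiable formulas from those in which every assignment violates that fraction of the clauses.

**Theorem 4.** *Take the uniform reference.*

*(a) Under Gap-ETH, neither the task of theorem 2 nor that of theorem 3 can be solved for $\varepsilon=\frac12$ in time $2^{o(n)}$ times a polynomial in the input length and the size of the coefficients.*

*(b) Under ETH, the task of theorem 2 cannot be solved in time $f(n)\,\mathrm{poly}(L)\,\varepsilon^{-o(1/\log n)}$ for any $f$.*

*Proof.* (a) We use the linear-size reduction to Max-Cut of (Papadimitriou and Yannakakis, 1991). It gives constants $C,\delta>0$ such that, under Gap-ETH, no algorithm of time $2^{o(N)}$ distinguishes maximum cut at least $k$ from at most $k-\delta N$, in graphs with $N$ nodes and $E\le CN$ edges.

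Let $Q(s)$ be the size of the cut defined by $s$. Then $2^{-N}(\max Q)^n\le\langle Q^n\rangle\le(\max Q)^n$. A moment of sufficiently large even order $n=O(N)$, known with relative error $\frac12$, separates the two cases.

For the bound, take $H=\beta(2Q-E)$ with $\beta=\lceil1/\delta\rceil$, so that $|H|\le\Lambda=\beta CN$. At an odd order $n\ge8\Lambda$, the Taylor polynomial is within $\frac12$ of $e^x$ on $[-\Lambda,\Lambda]$. The optimized bound is at least the Taylor bound and $\langle e^H\rangle\ge1$, so $Z_n\ge Z/2$. The output thus lies in $[Z/4,Z]$. In the first case $Z\ge e^{\beta(2k-E)}$, and in the second $Z\le(2/e^2)^Ne^{\beta(2k-E)}$. Again an order $n=O(N)$ separates them.

(b) For the machines of theorem 1, $\langle H^n\rangle$ is an integer and $|H|\le N^2$. Accuracy $\varepsilon=N^{-2n}/3$ determines it exactly, so the stated time would contradict theorem 1. ∎

## 6 APPLICABILITY AND LIMITATIONS

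The algorithm does not require the reference to solve the mean field equations. Leisink and Kappen impose these equations to simplify their graphs. They observe that a flat, unstable solution can give tighter high order bounds, and ask how to find one. With theorem 3 one can expand around any flat reference, including $h=0$ when the thresholds are non-zero.

Two restrictions remain. The cost is exponential in $n\max_i|h_i|$, so strongly polarized references are not handled efficiently. The energy must also be quadratic, since both lemma 2 and the evaluation of the terms use Gaussian integrals. Markov networks with larger potentials are therefore not covered.

The constants in the exponents are large, and we make no claim of a practical gain at low orders. Finally, exact evaluation takes time $N^{O(n)}$ by direct expansion, so theorem 1 leaves a factor $\log n$ open in the exponent. Any stronger lower bound for partitioned subgraph isomorphism, in terms of the number of pattern edges, transfers through the same reduction.

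## APPENDIX

Here we prove lemma 1. The norms involved are of the kind used in moment estimates for chaoses (Latała, 1999). The last step adapts the truncation proof of Grothendieck's inequality, and its use for selecting submatrices (Tropp, 2009).

Let $\sigma=\|Q\|_n$ and $U=\{u:|u_i|\le1,\ |u|^2\le n\}$. We write $\lesssim$ for an inequality up to a factor $b^{O(1)}$.

*Values on $U$.* For $u\in U$, the function $p=\prod_i(1+u_i\xi_i/b)$ is a probability density with respect to the reference. Under it the $\xi_i$ are independent with means $u_i/b$, and $\langle p^2\rangle\le e^n$. The inequalities of Hölder and Jensen give

$$|Q(u/b)|=|\langle pQ\rangle|\le\|p\|_{n/(n-1)}\,\sigma\le\langle p^2\rangle^{1/n}\sigma\le e\sigma.$$

The set $U$ is convex and invariant under sign changes. Taking odd and even parts and polarizing, we find for all $u,u'\in U$

$$|c|\le\sigma,\qquad\sum_i|u_i||a_i|\lesssim\sigma,\qquad|u^TAu'|\lesssim\sigma.\tag{10}$$

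*Row norms.* Let $\rho_i^2=a_i^2+\sum_jA_{ij}^2$. For a set $K$ of neurons, condition on $\xi_K$ and apply the middle estimate of equation 10 to the remaining polynomial. Averaging over $\xi_K$ gives

$$\sum_{i\notin K}|u_i|\,\|y_i\|_1\lesssim\sigma,\qquad y_i=a_i+\sum_{j\in K}A_{ij}\xi_j.$$

By equation 3, $\|y_i\|_1\gtrsim\|y_i\|_2\ge\|y_i\|_2^2/\rho_i$ whenever $\rho_i>0$. For a uniformly random $K$, the mean of $1_{i\notin K}\|y_i\|_2^2$ is at least $\rho_i^2/4$. Hence

$$\sigma_1:=\max_{u\in U}\sum_iu_i\rho_i\lesssim\sigma.$$

Let $T_1$ hold the $n$ largest $\rho_i$, or all neurons if $N<n$. Taking $u$ to be its indicator shows that $\rho_i\le\sigma_1/n$ outside $T_1$. Put $\bar\rho^2=\sum_{i\notin T_1}\rho_i^2$. Then $\sqrt n\,\bar\rho\le\sigma_1$. Otherwise the vector with entries $\sqrt n\rho_i/\bar\rho$ outside $T_1$, and zero on $T_1$, would lie in $U$ and exceed the maximum.

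*Operator norm.* Let $\Gamma$ be the maximum of $\sum_{ij}A_{ij}(v_i,v_j')$ over two families of Hilbert space vectors whose sequences of lengths lie in $U$. Represent optimal families by centred jointly Gaussian variables $g_i,g_j'$ with the same inner products.

Let $\hat g_i$ equal $g_i$ when $|g_i|\le4|v_i|$ and zero otherwise, and define $\hat g'_j$ likewise. The $L^2$ norm of $g_i-\hat g_i$ is at most $|v_i|/4$. By the definition of $\Gamma$,

$$\Gamma=E\,\hat g^TA\hat g'+E\,(g-\hat g)^TAg'+E\,\hat g^TA(g'-\hat g')\le E\,\hat g^TA\hat g'+\Gamma/2.$$

Dividing $\hat g$ by $\max(4,|\hat g|/\sqrt n)$ puts it in $U$, and this divisor has second moment at most 17. The same holds for $\hat g'$. Equation 10 and the Cauchy–Schwarz inequality now give $\Gamma\lesssim\sigma$.

By semidefinite duality, with $D$ diagonal,

$$\min\{\operatorname{Tr}D+n\ell:\ D\succeq0,\ \ell\ge0,\ A\preceq D+\ell I\}=\max\{\operatorname{Tr}AX:\ X\succeq0,\ X_{ii}\le1,\ \operatorname{Tr}X\le n\}\le\Gamma.$$

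Solve this program within a factor two for both $A$ and $-A$, and add the solutions. We obtain $G=D+\ell I$ with $-G\preceq A\preceq G$ and $\omega:=\operatorname{Tr}D+n\ell\lesssim\sigma$. In particular,

$$|x^TAy|^2\le(x^TGx)(y^TGy).\tag{11}$$

Let $T_2$ hold the $n$ largest $D_{ii}$, and let $T=T_1\cup T_2$. Then $G_{ii}\le\omega/n$ outside $T$, and $\sum_{i\in T}G_{ii}\le2\omega$.

*Clamping.* Any state $x=\xi_T$ has $x^TGx\le2b^2\omega$. By equation 11, the coefficients $c',a',A'$ of the clamped polynomial satisfy

$$|c'|\le|c|+b\sum_{i\in T}\rho_i+b^2\omega,\qquad|a'|\le\bar\rho+b\omega\sqrt{2/n},\qquad\|A'\|_F\le\bar\rho,\qquad\|A'\|_{\rm op}\le\omega/n.$$

It therefore becomes regular after multiplication by $n/\kappa$, where

$$\kappa=|c|+b\sum_{i\in T}\rho_i+\sqrt n\,\bar\rho+2b^2\omega.$$

Since $\sum_{i\in T}\rho_i\le2\sigma_1$, we have $\kappa\lesssim\sigma$. Both $T$ and $\kappa$ were obtained in polynomial time. ∎

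### References

Bamler, R., Zhang, C., Opper, M. and Mandt, S. (2019). Tightening bounds for variational inference by revisiting perturbation theory. arXiv:1910.00069.

Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Cohen, A., DeVore, R. and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.* 9.

Curticapean, R., Dell, H. and Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC*.

De, A., Diakonikolas, I. and Servedio, R. (2013). Deterministic approximate counting for degree-2 polynomial threshold functions. arXiv:1311.7105.

De, A. and Servedio, R. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

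Grohe, M. and Marx, D. (2009). On tree width, bramble size, and expansion. *J. Combin. Theory B* 99.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Karlin, S. and Studden, W. (1966). *Tchebycheff Systems*. Interscience.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22.

Latała, R. (1999). Tail and moment estimates for some types of chaos. *Studia Math.* 135.

Leisink, M. and Kappen, H. (2002). General lower bounds based on computer generated higher order expansions. *UAI*. arXiv:1301.0581.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing* 6.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

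Opper, M., Paquet, U. and Winther, O. (2013). Perturbative corrections for approximate inference in Gaussian latent variable models. *JMLR* 14.

Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43.

Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.* 46.

Tropp, J. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*.
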